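# On the Optimal Trade-off between Size and Coverage for Max-Vertex-Cover

Claude

*Autonomous unpublished manuscript*

**Abstract**

Suppose that $k$ vertices of an edge-weighted graph can cover edges of total weight $w^*$. We ask how much weight an efficient algorithm can cover with $\beta k$ vertices, where $1\le\beta\le2$. The case $\beta=1$ is the Max-Vertex-Cover (MVC) problem, and the case $\beta=2$ contains the 2-approximation of Vertex Cover. We give a randomized algorithm that covers $(\alpha(\beta)-\epsilon)w^*$ in expectation, where $\alpha(\beta)$ is the minimum of an explicit function of one variable. Under the Unique Games Conjecture, the ratio $\alpha(\beta)+\epsilon$ is NP-hard for every $1\le\beta<2$. The bounds continue to match when the fraction of the total weight that $k$ vertices can cover is prescribed. The algorithm uses no semidefinite programming (SDP) hierarchy. For fixed $\epsilon$ it solves a constant number of basic SDP relaxations and runs in nearly linear time.

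**Key words.** Max-vertex-cover, bicriteria approximation, semidefinite programming, unique games, nearly linear time.

## 1 Introduction

A set $S$ of vertices covers an edge if it contains one of its endpoints. One would like $S$ to be small and to cover much, and the classical problems fix one of these two aims. The Vertex Cover problem insists on covering all edges. It can be approximated within a factor 2, also when only a prescribed number of edges has to be covered [8], and this factor is optimal [15] under Khot's Unique Games Conjecture (UGC) [14]. The Max-Vertex-Cover (MVC) problem of Petrank [19] insists on $|S|\le k$ and maximizes the covered weight.

For MVC, Ageev and Sviridenko [1] obtained the ratio $3/4$ from a linear program (LP). Feige and Langberg [9] and Han, Ye, Zhang and Zhang [13] showed that semidefinite programming (SDP) does better. The best ratio known is about $0.929$. It is achieved by the algorithm of Raghavendra and Tan [20], which uses the Lasserre hierarchy, together with a reduction of Manurangsi [17]. Austrin and Stanković [6], building on Austrin, Khot and Safra [5], proved a hardness bound under the UGC and found by numerical calculation that it agrees with this ratio.

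The analysis in [13] weighs the coverage of a rounded set against the amount by which its size exceeds $k$. In this paper we determine the best possible exchange between these two quantities, over the whole range from MVC to Vertex Cover.

Let $G=(V,E)$ have $n$ vertices, $m$ edges and weights $w_e\ge0$ of total $W>0$. Loops are allowed. Write $w(S)$ for the weight covered by $S$, and $w^*=\max_{|S|=k}w(S)$. Let $\phi$ and $\Phi$ be the standard normal density and distribution function. For standard normal variables $Z_1,Z_2$ with correlation $\rho$, put
$$\Gamma_\rho(a,b)=\Pr\{\Phi(Z_1)\le a,\ \Phi(Z_2)\le b\},\qquad \Gamma_\rho(a)=\Gamma_\rho(a,a).$$
For $1\le\beta\le 2$ and $0\le q\le1$, and with $y_+=\max\{y,0\}$, define
$$\rho(q)=-\frac{\min\{q,1-q\}}{\max\{q,1-q\}},\qquad c(q)=\min\{1,2q\},\qquad R_\beta(q)=1-\Gamma_{\rho(q)}\big((1-\beta q)_+\big),$$
and
$$\alpha(\beta)=\inf_{0<q\le1}\frac{R_\beta(q)}{c(q)}. \tag{1}$$
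The points $(c(q),R_\beta(q))$ form a continuous curve from $(0,0)$ to $(1,1)$. Let $s_\beta:[0,1]\to[0,1]$ be the lower boundary of its convex hull. Then $s_\beta$ is convex and nondecreasing, and $\alpha(\beta)c\le s_\beta(c)\le c$.

Our results are the following.

* A randomized algorithm finds at most $\beta k$ vertices with expected coverage at least $Ws_\beta(w^*/W)-\epsilon w^*$, and hence at least $(\alpha(\beta)-\epsilon)w^*$. Its running time is $2^{\mathrm{poly}(1/\epsilon)}(n+m)\log^3(n+m)$ (Theorem 3).
* Under the UGC, it is NP-hard to improve on $s_\beta(c)$ for any $1\le\beta<2$ and any $0<c\le1$ (Theorem 4). A proof of the UGC has been announced in the preprint [18]. We keep it as a stated hypothesis.
* The size factor at which $\alpha(\beta)$ reaches $1-\epsilon$ is $2-(2+o(1))\ln\ln(1/\epsilon)/\ln(1/\epsilon)$ as $\epsilon\to0$ (Theorem 5).

For instance, $\alpha(1.2)\approx0.988$ and $\alpha(1.5)\approx0.9999$, whereas the LP cannot certify more than $0.84$ and $0.9375$. To our knowledge the optimal ratio was not known for any $1<\beta<2$. The expression in Theorem 5 has the same form as the optimal ratio for Vertex Cover in graphs of degree $1/\epsilon$, due to Halperin [12] and to [5].

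The rounding is that of [20] with scaled probabilities, and the hardness follows quickly from the reduction in [5, 6]. The new work consists of two steps.

The first is a proof that the worst edges for the rounding lie on the curve above, for all $\beta$ at once. Statements of this kind have usually required computer assistance [4, 7]. Our proof is analytic, and it includes the agreement found numerically in [6].

The second is a way to make the size of the rounded set concentrate without a hierarchy (Theorem 2). The method of [20] takes time $n^{\mathrm{poly}(1/\epsilon)}$, which Guruswami and Sinop [11] reduced to $2^{\mathrm{poly}(1/\epsilon)}n^{O(1)}$. We instead guess the projection of an optimal solution on a subspace of constant dimension. Such enumeration goes back to Kolla [16], and Anderson et al. [2] combine it with fast SDP solvers on graphs of bounded threshold rank. Our subspace is built from earlier SDP solutions, with an energy argument in the manner of Frieze and Kannan [10], so nothing is assumed about the graph. As a by-product, the ratio $0.8776-\epsilon$ of [4] for Max-Bisection is also attained in nearly linear time.

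Running times count operations on real numbers, with the usual conventions for Gaussian sampling, evaluating $\Phi$, and diagonalizing small matrices. The dependence on $\epsilon$ is far too large for practical use.

## 2 SDP relaxation of MVC

Let $\mathcal X$ be the set of positive semidefinite matrices with unit diagonal, indexed by $0,1,\dots,n$. A set $S$ corresponds to $X=\xi\xi^T$, where $\xi_0=1$, $\xi_i=1$ for $i\in S$, and $\xi_i=-1$ otherwise. For $X\in\mathcal X$, an edge $e=(i,j)$ and $a,b\in\{-1,1\}$, let
$$P_e(a,b)=\tfrac14(1+aX_{0i}+bX_{0j}+abX_{ij}).$$
These four numbers sum to 1. We call $e$ *valid* if they are all non-negative. These are the four triangle inequalities discussed in [13, Section 6]. A loop is always valid. Put $x_i=(1+X_{0i})/2$ and $c_e=1-P_e(-1,-1)$. The relaxation is

$$\text{(SDP-MVC)}\qquad\begin{aligned}w^{SDP}:=\text{Maximize}\quad&\sum_e w_ec_e\\ \text{subject to}\quad&\sum_i x_i=k,\\ &\text{every edge is valid},\quad X\in\mathcal X.\end{aligned}$$

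Any $X\in\mathcal X$, given as the Gram matrix of unit vectors $v_0,\dots,v_n$, is rounded as follows.

**$\beta$-Rounding**

1. **Projection:** Draw a standard Gaussian vector $g$ and let $g_i=\langle g,v_i-X_{0i}v_0\rangle/\sqrt{1-X_{0i}^2}$. If $|X_{0i}|=1$, let $g_i$ be an independent standard normal variable.
2. **Selection:** Let $S=\{i:\Phi(g_i)>r(x_i)\}$, where $r(x)=(1-\beta x)_+$. ∎

Vertex $i$ is selected with probability $\min\{1,\beta x_i\}$. Since $1-\beta x\le\beta(1-x)$, we have
$$r(x)(1-r(x))\le\beta^2x(1-x). \tag{2}$$
This inequality will control both the coverage and the variance of the size.

## 3 Analysis of the rounding

Call $(x,y,c)\in[0,1]^3$ *admissible* if $\max\{x,y\}\le c\le x+y$. This means that there are two events with probabilities $x,y$ whose union has probability $c$. Their indicators have correlation
$$\rho=\frac{x+y-c-xy}{\sigma},\qquad\sigma=\sqrt{x(1-x)y(1-y)},$$
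where we set $\rho=0$ if $\sigma=0$. Define
$$R(x,y,c)=1-\Gamma_\rho(r(x),r(y)).$$
For a valid edge $e=(i,j)$ the triple $(x_i,x_j,c_e)$ is admissible, and its $\rho$ is the correlation of $g_i$ and $g_j$ whenever $\sigma>0$. Thus $e$ is covered with probability $R(x_i,x_j,c_e)$.

We use some standard facts about $\Gamma$. The Hermite expansion and the Cauchy–Schwarz inequality give
$$|\Gamma_\rho(a,b)-ab|\le|\rho|\sqrt{a(1-a)b(1-b)}. \tag{3}$$
For $|\rho|<1$, $a=\Phi(t_1)$ and $b=\Phi(t_2)$, let $z_1=(t_1-\rho t_2)/\sqrt{1-\rho^2}$ and $z_2=(t_2-\rho t_1)/\sqrt{1-\rho^2}$. Then
$$\partial_a\Gamma=\Phi(z_2),\qquad\partial_b\Gamma=\Phi(z_1),\qquad\partial_\rho\Gamma=D:=\frac{\phi(t_1)\phi(z_2)}{\sqrt{1-\rho^2}}=\frac{\phi(t_2)\phi(z_1)}{\sqrt{1-\rho^2}}. \tag{4}$$
On the diagonal $t_1=t_2=t$ this yields
$$\Gamma_\rho'(a)=2\Phi(z_1)>0,\qquad\Gamma_\rho''(a)=\frac{2(1-\rho)D}{\phi(t)^2}>0. \tag{5}$$

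**Lemma 1** *Let $t_1>t_2$, $a=\Phi(t_1)$ and $b=\Phi(t_2)$. Then*
$$\frac{t_1-t_2}{\sqrt{\phi(t_1)\phi(t_2)}}\ge\frac{a-b}{\sqrt{a(1-a)b(1-b)}}.$$

Proof. Put $u=(|t_1|+|t_2|)/2$ and $h(t)=\phi(t)/\Phi(-t)$. A standard normal variable conditioned to exceed $t$ has variance $1+th(t)-h(t)^2\ge0$. This gives Birnbaum's bound $h(t)\le(t+\sqrt{t^2+4})/2$ for all real $t$. Hence $\phi(t)/(\Phi(t)\Phi(-t))=h(t)+h(-t)\le\sqrt{t^2+4}$, and
$$\frac{\phi(t_1)\phi(t_2)}{a(1-a)b(1-b)}\le4+\frac{t_1^2+t_2^2}{2}\le4+2u^2. \tag{6}$$

The mean of $\phi$ on $[t_2,t_1]$ is at most its mean on $[0,u]$. If $t_1,t_2$ have opposite signs, this follows from the concavity of $\Phi$ on $[0,\infty)$. Otherwise it holds because $\phi$ decreases on $[0,\infty)$, by comparing both with the mean on $[0,\max|t_i|]$.

Among plane sets of given area, the centered disc has the largest Gaussian measure. Applied to $[-u,u]^2$, this gives Pólya's bound $(2\Phi(u)-1)^2\le1-e^{-2u^2/\pi}$. Using $1/(1-e^{-z})\ge1/z+1/2$ for $z>0$, we obtain
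$$\Big(\frac{t_1-t_2}{a-b}\Big)^2\ge\frac{4u^2}{1-e^{-2u^2/\pi}}\ge2\pi+2u^2,$$
which exceeds the bound in (6). ∎

The next lemma shows that a negatively correlated edge is worst when its endpoints have equal values.

**Lemma 2** *Let $(x,y,c)$ be admissible, with $0<x\le y<1/\beta$ and $-1<\rho<0$. Let $q=(x+y)/2$. Then $(q,q,c)$ is admissible with negative correlation, and $R(x,y,c)\ge R(q,q,c)$.*

Proof. Keep $q$ and $c$ fixed, write $x=q-d$ and $y=q+d$, and let $d$ decrease to 0. The triple stays admissible. The numerator $2q-c-q^2+d^2$ of $\rho$ stays negative. Also $\rho=-1$ only if $c=2q=1$, and in that case $\rho=-1$ for every $d$. So $-1<\rho<0$ throughout.

Differentiate with respect to $d$. Since $\rho<0$, the inequality of arithmetic and geometric means gives
$$\rho'=\frac{2d}{\sigma}+\rho d\Big(\frac1{xy}+\frac1{(1-x)(1-y)}\Big)\le\frac{2d(1+\rho)}{\sigma}. \tag{7}$$
Take $a=r(x)$ and $b=r(y)$ in (4). Then $a-b=2\beta d$, and
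$$R'=\beta\big(\Phi(z_1)-\Phi(z_2)\big)-\rho'D.$$
As $\phi$ is log-concave, its mean on $[z_2,z_1]$ is at least $\sqrt{\phi(z_1)\phi(z_2)}$. We now use the two expressions for $D$, then Lemma 1, and then (2):
$$\Phi(z_1)-\Phi(z_2)\ge\frac{(1+\rho)D\,(t_1-t_2)}{\sqrt{\phi(t_1)\phi(t_2)}}\ge\frac{(1+\rho)D\,(a-b)}{\sqrt{a(1-a)b(1-b)}}\ge\frac{2d(1+\rho)D}{\beta\sigma}.$$
Together with (7) this gives $R'\ge0$. ∎

**Lemma 3** *Every admissible triple satisfies $R(x,y,c)\ge s_\beta(c)$.*

Proof. The function $s_\beta$ is the supremum of the affine functions $A+Bc$ with $A+Bc(q)\le R_\beta(q)$ for all $q$. Fix one of them. It satisfies $A+Bc\le c$ on $[0,1]$, and we must show $R\ge A+Bc$.

If $\rho\ge0$, then (3) gives
$$1-R\le\Gamma_\rho(1-x,1-y)\le(1-x)(1-y)+\rho\sigma=1-c,$$
so $R\ge c$. If $\max\{x,y\}\ge1/\beta$, then $R=1$. If $\rho=-1$, then $x+y=1$, so $r(x)+r(y)\le1$ and again $R=1$.

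In the remaining case Lemma 2 lets us assume $x=y=q$. Then $c=2q-q^2-\rho q(1-q)$, and the condition $c\le\min\{1,2q\}$ reads $\rho\ge\rho(q)$. It suffices to show that
$$J(q,\rho)=1-\Gamma_\rho(1-\beta q)-A-B\big(2q-q^2-\rho q(1-q)\big)$$
is non-negative on the compact region $0\le q\le1/\beta$, $\rho(q)\le\rho\le0$.

On the boundary parts $\rho=0$ and $q=1/\beta$ this was just shown. On the part $\rho=\rho(q)$ it holds by the choice of $A$ and $B$. Suppose that $J$ attains its minimum at an interior point. There $\partial_\rho J=0$, that is, $D=Bq(1-q)$. With $\Phi(t)=1-\beta q$, equation (5) gives
$$\partial_q^2J=-\frac{2\beta^2(1-\rho)D}{\phi(t)^2}+2B(1-\rho)=2(1-\rho)D\Big(\frac1{q(1-q)}-\frac{\beta^2}{\phi(t)^2}\Big).$$
Now $\phi(t)$ is the covariance of a standard normal variable $Z$ and the indicator of $Z>t$. By Cauchy–Schwarz and (2),
$$\phi(t)^2<\Phi(t)\Phi(-t)\le\beta^2q(1-q).$$
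Hence $\partial_q^2J<0$, which is impossible at an interior minimum. ∎

Summing over the edges and applying Jensen's inequality, we obtain the trade-off with the size bounded in expectation.

**Theorem 1** *For $1\le\beta\le2$, the $\beta$-Rounding of an optimal solution of (SDP-MVC) satisfies $\mathrm E|S|\le\beta k$ and*
$$\mathrm E[w(S)]\ge Ws_\beta(w^{SDP}/W)\ge\alpha(\beta)w^*.$$

On the extremal curve, $P_e(-1,-1)=0$ when $q\ge1/2$, and $P_e(1,1)=0$ when $q\le1/2$. The strengthened relaxation of [13] keeps only the first of the two corresponding inequalities.

## 4 Weakly correlated SDP solutions

To bound the size of $S$ outright, we need a solution in which most pairs of vertices are nearly uncorrelated. The construction works for any objective on pairs of Boolean variables.

In this section $W=1$, and each edge has a payoff $h_e:\{-1,1\}^2\to[0,1]$. Put $\mathrm{val}_e=\sum_{a,b}h_e(a,b)P_e(a,b)$. Let $\mathrm{OPT}$ be the largest value of $\sum_ew_e\mathrm{val}_e$ over sets of exactly $k$ vertices.

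We first need a fast solver. The next lemma adapts the method of Arora and Kale [3]; see also Steurer [21]. We use their regret bound in the following form. Let $L_1,\dots,L_T$ be symmetric matrices of order $n+1$ and norm at most 1, and let $0<\zeta\le1$. Put $A_t=\zeta\sum_{t'<t}L_{t'}$ and $Z_t=e^{A_t}/\mathrm{tr}\,e^{A_t}$. Then every $Z\succeq0$ of trace 1 satisfies
$$\sum_tL_t\bullet(Z-Z_t)\le\zeta T+\ln(n+1)/\zeta, \tag{8}$$
where $\bullet$ is the trace inner product.

**Lemma 4** *Let $\Pi=\mathrm{diag}(\pi_0,\dots,\pi_n)$ be positive definite with trace 1. Let $b_1,b_2,\dots$ be vectors with at most $N$ non-zero entries in all, where $N>n$. Let $a_s\ge0$ and $\Lambda\ge1$ satisfy $\sum_sa_sb_sb_s^T\preceq\Lambda\Pi$. Let $f(X)$ be a concave function of the numbers $b_s^TXb_s$ that is $a_s$-Lipschitz in the $s$-th of them. Assume that its value and a supergradient can be computed from these numbers in time $O(N)$.*

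*Then, for $0<\eta\le1/2$, one can find unit vectors of dimension $\mathrm{poly}(\Lambda/\eta)\log N$ whose Gram matrix satisfies $f\ge\max_{\mathcal X}f-\eta$. This takes time $\mathrm{poly}(\Lambda/\eta)N\log^3N$ and succeeds with probability at least $1-\eta^3$.*

Proof. We first remove the diagonal constraints. Let $X=YY^T$ and $\Delta(X)=\sum_i\pi_i|X_{ii}-1|$. Scale the rows of $Y$ to unit length, replacing a zero row by any unit vector. Call the result $\hat Y$, and let $\hat X=\hat Y\hat Y^T$. Then
$$\|\Pi^{1/2}(Y-\hat Y)\|_F\le\sqrt\Delta,\qquad \|\Pi^{1/2}(Y+\hat Y)\|_F\le2+\sqrt\Delta.$$
By Cauchy–Schwarz,
$$|f(X)-f(\hat X)|\le\sum_sa_s\|b_s^T(Y-\hat Y)\|\,\|b_s^T(Y+\hat Y)\|\le\Lambda\sqrt\Delta(2+\sqrt\Delta)\le\frac\eta2+\Lambda_1\Delta,$$
where $\Lambda_1=\Lambda+2\Lambda^2/\eta$.

Let $X^*$ maximize $f$ on $\mathcal X$, and put $f_1=f-\Lambda_1\Delta$. It suffices to find $X\succeq0$ with $f_1(X)\ge f_1(X^*)-\eta/2$. The function $f_1$ has the same form as $f$, with the coordinate vectors added to the list and $\Lambda_2=\Lambda+\Lambda_1$ in place of $\Lambda$.

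Let $\zeta=\eta/(6\Lambda_2)$ and $T=\lceil\zeta^{-2}\ln(n+1)\rceil$. At step $t$ put $X_t=\Pi^{-1/2}Z_t\Pi^{-1/2}$. We approximate this matrix as follows. Since $\|A_t\|\le\zeta T$, a Taylor polynomial $E_t$ of degree $O(T)$ matches every eigenvalue of $e^{A_t/2}$ within a factor $1\pm\zeta/20$. Let $\Omega$ be a fresh Gaussian matrix with $O(\zeta^{-2}\log(NT/\eta))$ columns. Let $\tilde X_t$ be the Gram matrix of the rows of $\Pi^{-1/2}E_t\Omega$, scaled so that $\Pi\bullet\tilde X_t=1$.

By the Johnson–Lindenstrauss lemma, with probability at least $1-\eta^3$, each $b_s^T\tilde X_tb_s$ is within a factor $1\pm\zeta$ of $b_s^TX_tb_s$ at every step. The scaling is accurate because the coordinate vectors are on the list.

Take a supergradient $C_t=\sum_s\gamma_sb_sb_s^T$ of $f_1$ at $\tilde X_t$, where $|\gamma_s|\le a_s$. Set $L_t=\Pi^{-1/2}C_t\Pi^{-1/2}/\Lambda_2$, so that $\|L_t\|\le1$. Then
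$$f_1(X^*)-f_1(\tilde X_t)\le C_t\bullet(X^*-X_t)+\zeta\Lambda_2.$$
By (8) with $Z=\Pi^{1/2}X^*\Pi^{1/2}$, the right side has average at most $3\zeta\Lambda_2=\eta/2$. We return the best $\tilde X_t$, with its vectors normalized.

The matrix $A_t$ is stored by its coefficients, so it is applied to a vector in time $O(N)$. The number of steps, the degree and the number of columns each contribute one factor $\log N$ to the running time. ∎

Fix an integer $\ell\ge2$ and let $\eta=1/\ell$. We replace the triangle inequalities by a penalty:
$$\mathrm{viol}_e=\sum_{a,b}(-P_e(a,b))_+,\qquad F(X)=\sum_ew_e\big(\mathrm{val}_e-(\ell+1)\mathrm{viol}_e\big).$$
The function $F$ is concave. Since $\mathrm{val}_e\le1+\mathrm{viol}_e$,
$$\mathrm{val}_e-(\ell+1)\mathrm{viol}_e\le1-\ell\,\mathrm{viol}_e. \tag{9}$$

For $X\in\mathcal X$ and $p\in R^n$, let $M(X,p)$ be the Gram matrix of the $n$ vectors $v_i/\sqrt n-p_iv_0$. It is affine in $X$, and its trace is at most 4 when $\|p\|\le1$. Let $C(X)$ be the $n\times n$ matrix with entries $(X_{ij}-X_{0i}X_{0j})/n$. Projecting the same vectors orthogonally to $v_0$ shows that
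$$0\preceq C(X)\preceq M(X,p)\quad\text{for all }p. \tag{10}$$

**Subspace Search**

Let $U_1\subseteq R^n$ be spanned by the all-ones vector. For $t=1,\dots,\ell^2$ do the following, where $Q_t$ is the orthogonal projection on $U_t$.

1. **Guessing:** Branch over all points $p_t$ of an $\eta$-net of the unit ball of $U_t$.
2. **SDP Solving:** Find $X_t\in\mathcal X$ maximizing $F(X)-\ell\,Q_t\bullet M(X,p_t)$ within $\eta$.
3. **Enlarging:** Obtain $U_{t+1}$ by adding to $U_t$ the eigenvectors of $M_t=M(X_t,p_t)$ with eigenvalue above $\eta$.

On each branch, split $X_1,\dots,X_{\ell^2}$ into $\ell$ consecutive blocks of length $\ell$, and output the average of each block. ∎

**Lemma 5** *Some output $\bar X$ satisfies*
$$F(\bar X)\ge\mathrm{OPT}-2\eta,\qquad \Big|\sum_{i\ge1}\bar X_{0i}-(2k-n)\Big|\le3\sqrt\eta\,n,\qquad\|C(\bar X)\|_F\le19\sqrt\eta.$$

Proof. Let $\xi$ describe an optimal set, and let $z=(\xi_1,\dots,\xi_n)/\sqrt n$. Follow a branch with $\|p_t-Q_tz\|\le\eta$ for all $t$. In Step 2 the matrix $\xi\xi^T$ has value at least $\mathrm{OPT}-\ell\eta^2=\mathrm{OPT}-\eta$. Since $F\le1$, it follows that
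$$F(X_t)\ge\mathrm{OPT}-2\eta,\qquad Q_t\bullet M_t\le2\eta. \tag{11}$$

Let $u\in U_1$ be the normalized all-ones vector. Then
$$\Big(\frac1n\sum_{i\ge1}(X_t)_{0i}-u^Tp_t\Big)^2\le u^TM_tu\le2\eta,\qquad \Big|u^Tp_t-\frac{2k-n}{n}\Big|\le\eta.$$
So the first two claims hold for each $X_t$, and hence for each block average.

For $t'<t$, Step 3 ensures $M_{t'}\preceq4Q_t+\eta I$. By (11), $M_{t'}\bullet M_t\le12\eta$. Also $M_t\bullet M_t\le16$. Therefore the average $\bar M$ of the $M_t$ over any block satisfies
$$\|\bar M\|_F^2\le16/\ell+12\eta=28\eta.$$

The numbers $\|Q_tz\|^2$ are nondecreasing and lie in $[0,1]$. So in some block they increase by at most $\eta$. Let $p$ be the first vector $Q_tz$ of that block. By Pythagoras, $\|p_t-p\|\le\eta+\sqrt\eta\le2\sqrt\eta$ throughout the block. Moreover,
$$M(X_t,p)\preceq2M_t+2(p_t-p)(p_t-p)^T.$$
Average this over the block and use (10). The Frobenius norm is monotone on positive semidefinite matrices, so $\|C(\bar X)\|_F\le2\sqrt{28\eta}+8\eta\le19\sqrt\eta$. ∎

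**Theorem 2** *Let $0<\delta<1$. In time $2^{\mathrm{poly}(1/\delta)}(n+m)\log^3(n+m)$ one can compute $2^{\mathrm{poly}(1/\delta)}$ matrices in $\mathcal X$, given by vectors with $\mathrm{poly}(1/\delta)\log(n+m)$ non-zero coordinates each. With probability at least $1-\delta$, one of them satisfies*
$$\sum_{e\text{ valid}}w_e\mathrm{val}_e\ge\mathrm{OPT}-\delta,\qquad\Big|\sum_{i\ge1}X_{0i}-(2k-n)\Big|\le\delta n,\qquad\sum_{i,j\ge1}|X_{ij}-X_{0i}X_{0j}|\le\delta n^2.$$

Proof. Take $\ell=\lceil(22/\delta)^2\rceil$ and $\theta=\sqrt\eta$. Replace each output $\bar X$ of the Subspace Search by $X=(1-\theta)\bar X+\theta I$.

Consider the output given by Lemma 5. By (9), $\sum_ew_e\mathrm{viol}_e(\bar X)\le2\eta$. Hence the edges with $\mathrm{viol}_e(\bar X)>\theta/4$ have weight at most $8\theta$. All other edges are valid for $X$, and $\mathrm{val}_e(X)\ge(1-\theta)\mathrm{val}_e(\bar X)$. By (9) again, they contribute at least
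$$(1-\theta)(F(\bar X)-8\theta)\ge\mathrm{OPT}-11\theta.$$
The second quantity in the theorem is at most $4\theta n$. The third is at most $n^2\|C(\bar X)\|_F+3\theta n^2\le22\theta n^2$.

We turn to the running time. Step 3 adds at most $4\ell$ dimensions, so there are $2^{\mathrm{poly}(\ell)}$ branches. Step 2 is an instance of Lemma 4. Take $\pi_0=1/3$ and $\pi_i=1/(3n)+d_i/6$, where $d_i$ is the weighted degree with loops counted twice. Let $\mathbf e_i$ denote the coordinate vectors.

* On $\mathcal X$ we have $X_{ij}=\frac12(\mathbf e_i+\mathbf e_j)^TX(\mathbf e_i+\mathbf e_j)-1$. So an edge $e=(i,j)$ needs the vectors $\mathbf e_0+\mathbf e_i$, $\mathbf e_0+\mathbf e_j$ and $\mathbf e_i+\mathbf e_j$, with coefficients $O(\ell w_e)$.
* We have $Q_t\bullet M(X,p_t)=\sum_ub_u^TXb_u$, where $u$ runs over an orthonormal basis of $U_t$ and $b_u=(-u^Tp_t,\,u/\sqrt n)$. For $y=(y_0,y')$ these vectors satisfy $\sum_u(b_u^Ty)^2\le\|y'/\sqrt n-y_0p_t\|^2\le6y^T\Pi y$.

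Thus $\Lambda=O(\ell)$ and $N=O(m+\ell^3n)$. Only the $\ell^2$ calls on the branch of Lemma 5 have to succeed, and they do so with probability at least $1-\eta$. Step 3 is a singular value decomposition of a matrix with $n$ rows and $\mathrm{poly}(\ell)\log(n+m)$ columns. ∎

We note an application outside MVC. Austrin, Benabbas and Georgiou [4] give a rule which, after sorting numbers $X_{0i}$ that sum to zero, assigns selection probabilities that sum to $n/2$. They prove, with computer assistance, that thresholding the $g_i$ with these probabilities cuts each valid edge with probability at least $0.8776\,(1-X_{ij})/2$.

**Corollary 1** *Max-Bisection has a randomized $(0.8776-\epsilon)$-approximation algorithm with running time $2^{\mathrm{poly}(1/\epsilon)}(n+m)\log^3(n+m)$.*

Proof. Let $\theta$ be a small multiple of $\epsilon$. We may assume that there are no loops and that $n\ge\theta^{-2}$. Apply Theorem 2 to the cut payoff with $\delta=\theta^3$. We treat every nearly balanced matrix on the list as follows and keep the best result, so it suffices to consider the good one.

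Choose $|\nu|\le1/2$ with $\sum_{i\ge1}((1-\theta)X_{0i}+\theta\nu)=0$. Replace $v_i$ by $(1-\theta)v_i+\theta\nu v_0$, completed to unit length in a new coordinate. On a valid edge, this amounts to resampling each endpoint with probability $\theta$ from the distribution with mean $\nu$. So the edge stays valid, and its value changes by at most $2\theta$.

The covariances with $i\ne j$ are multiplied by $(1-\theta)^2$, and now $1-X_{0i}^2\ge\theta/2$. Round by the rule of [4]. By (3), $\mathrm{Var}|S|\le(n+2\theta^2n^2)/4\le\theta^2n^2$. Moving randomly chosen surplus vertices to the smaller side therefore loses at most $4\theta$ in expectation. Since $\mathrm{OPT}\ge1/2$, the claim follows. ∎

## 5 The SDP-algorithm

Let $0<\epsilon<1$ and $H=\lceil100/\epsilon^2\rceil$.

**SDP-Algorithm**

1. **Reduction:** Let $V'$ consist of the $\min\{n,Hk\}$ vertices $i$ with the largest $w(\{i\})$. Turn the edges leaving $V'$ into loops, and delete the edges that miss $V'$. If $k<H^2$, output the best $k$-subset of $V'$ and stop.
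2. **SDP Solving:** Apply Theorem 2 to the reduced graph, with normalized weights, the covering payoff and $\delta=H^{-6}$.
3. **Rounding:** Apply the $\beta$-Rounding to each matrix on the list.
4. **Trimming:** Replace each set $S$ with $|S|>\lfloor\beta k\rfloor$ by a uniformly random subset of size $\lfloor\beta k\rfloor$. Output the best set obtained. ∎

The first step is due to Manurangsi [17], and we include its short proof. The last is a randomized form of the vertex swapping in [13].

**Lemma 6** *Some $k$-subset of $V'$ covers weight at least $(1-1/H)w^*$, and $w(V')\le Hw^*$.*

Proof. The second claim holds because $V'$ is a union of $H$ sets of size at most $k$.

For the first, we may assume $|V'|=Hk$. Let $O$ be optimal and $O_1=O\cap V'$. Let $T$ be a uniformly random subset of $V'\setminus O_1$ of size $k-|O_1|$, and put $d(T)=\sum_{i\in T}w(\{i\})$. A given vertex lies in $T$ with probability at most $1/H$, also when conditioned on another vertex lying in $T$. So the edges between $T$ and $O_1$ have expected weight at most $w(O_1)/H$. The edges joining two vertices of $T$ have expected weight at most $\mathrm E[d(T)]/H$. Hence
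$$\mathrm E[w(O_1\cup T)]\ge(1-1/H)\big(w(O_1)+\mathrm E[d(T)]\big).$$
By the choice of $V'$ we have $d(T)\ge w(O\setminus O_1)$, which proves the claim. ∎

**Lemma 7** *For $c,\tau\in[0,1]$ we have $s_\beta((1-\tau)c)\ge s_\beta(c)-4c\sqrt\tau$.*

Proof. By convexity, the slope of $s_\beta$ on $[0,1/2]$ is at most 2. This settles the case $c\le1/2$.

For $q=(1-\eta)/2$ with $0\le\eta\le1$, Sheppard's formula gives $\Gamma_{\rho(q)}(1/2)=\frac1\pi\arctan\sqrt\eta$. Since $\Gamma_\rho$ is nondecreasing and 2-Lipschitz,
$$1-R_\beta(q)\le\sqrt\eta/\pi+\eta\le2\sqrt{1-c(q)}.$$
Thus the convex function $s_\beta(1)-2\sqrt{1-c}$ lies below the curve, and hence below $s_\beta$. For $c\ge1/2$, convexity now gives
$$s_\beta(c)-s_\beta(c-\tau c)\le s_\beta(1)-s_\beta(1-\tau c)\le2\sqrt\tau\le4c\sqrt\tau.\qquad\blacksquare$$

**Theorem 3** *For $1\le\beta\le2$, the SDP-Algorithm runs in time $2^{\mathrm{poly}(1/\epsilon)}(n+m)\log^3(n+m)$. Its output $\tilde S$ satisfies $|\tilde S|\le\beta k$ and*
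$$\mathrm E[w(\tilde S)]\ge Ws_\beta(w^*/W)-\epsilon w^*\ge(\alpha(\beta)-\epsilon)w^*.$$

Proof. The running time follows from Theorem 2. If $k<H^2$, the guarantee follows from Lemma 6 and $s_\beta(c)\le c$.

Otherwise suppose that Step 2 succeeds, and let $S$ be the rounding of the good matrix $X$. By Lemma 6,
$$\sum_{e\text{ valid}}w_ec_e\ge(1-1/H)w^*-\delta w(V')\ge(1-2/H)w^*.$$
Give the value $c_e=0$ to the edges that are invalid or were deleted. Lemma 3, Jensen's inequality and Lemma 7 yield
$$\mathrm E[w(S)]\ge Ws_\beta(w^*/W)-4\sqrt{2/H}\,w^*.$$

Let $n'=|V'|\le Hk$. We have $\mathrm E|S|\le\beta k+\delta n'$. By (3) and (2), the covariance of the events $i\in S$ and $j\in S$ is at most $\frac{\beta^2}4|X_{ij}-X_{0i}X_{0j}|$. Hence $\mathrm{Var}|S|\le\delta n'^2$, and
$$\mathrm E\big[(|S|-\lfloor\beta k\rfloor)_+\big]\le1+2\sqrt\delta\,n'\le3k/H^2.$$
Trimming uncovers an edge with probability at most $(|S|-\lfloor\beta k\rfloor)_+/k$. Its expected loss is therefore at most $3w(V')/H^2\le3w^*/H$.

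A failure of Step 2 costs at most $\delta w^*$ in expectation. The three losses add up to at most $10w^*/\sqrt H\le\epsilon w^*$. ∎

## 6 Hardness of the trade-off

We use Theorem 3.1 of Austrin and Stanković [6] with the correlation $\rho(q)$. We state it in terms of covered weight, using identity (1) of that paper.

**Lemma 8** ([6]) *Assume the UGC. Let $q\in(0,1)\setminus\{1/2\}$ be rational and let $\delta>0$. There is a polynomial-time map from 3SAT formulas to multigraphs, with edge weights $w$ and positive vertex weights $\mu$ that each sum to 1, such that the following hold.*

* *If the formula is satisfiable, some set $T$ has $\mu(T)=q$ and $w(T)\ge c(q)-\delta$.*
* *Otherwise every set $T$ has $w(T)\le1-\Gamma_{\rho(q)}(1-\mu(T))+\delta$.*

To reach the convex hull of the curve we take a disjoint union of such graphs. Their sizes are chosen so that an additional vertex is worth the same in each of them.

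**Theorem 4** *Assume the UGC. Let $1\le\beta<2$ and $0<c\le1$, and let $\epsilon>0$ be sufficiently small. Given an edge-weighted graph without loops and an integer $k$, it is NP-hard to distinguish the following cases.*

* *Some $k$ vertices cover weight at least $(c-\epsilon)W$.*
* *Every set of at most $\beta k$ vertices covers weight at most $(s_\beta(c)+\epsilon)W$.*

*Consequently, it is NP-hard to find at most $\beta k$ vertices that cover $(\alpha(\beta)+\epsilon)w^*$.*

Proof. Let $\delta=\epsilon/6$. The curve is constant for $q\ge1/\beta$. By continuity, there are finitely many rational $q_i\in(0,1/\beta)\setminus\{1/2\}$, and positive rational $\theta_i$ summing to 1, such that
$$\sum_i\theta_ic(q_i)\ge c-\delta,\qquad\sum_i\theta_iR_\beta(q_i)\le s_\beta(c)+\delta.$$
By (5), the function $1-\Gamma_{\rho(q_i)}(1-y)$ is concave in $y$ and has positive slope at $y=\beta q_i$. So there are rational $\lambda_i>0$ with
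$$1-\Gamma_{\rho(q_i)}(1-y)\le R_\beta(q_i)+\lambda_i(y-\beta q_i)+\delta,\qquad0\le y\le1. \tag{12}$$

Apply Lemma 8 to the same formula for each $q_i$. Let the resulting graphs $(G_i,w_i,\mu_i)$ have $n_0$ vertices in all, and put
$$N=\lceil(n_0+1)/\delta\rceil,\qquad k=\Big\lceil N\sum_i\theta_i\lambda_iq_i\Big\rceil+n_0.$$
Multiply the edge weights of $G_i$ by $\theta_i$. Replace each vertex $v$ of $G_i$ by $\lceil N\theta_i\lambda_i\mu_i(v)\rceil$ copies. Spread the weight of an edge $(u,v)$ with $u\ne v$ evenly over all pairs of a copy of $u$ and a copy of $v$. Spread the weight of a loop at $v$ evenly over edges to new leaves, with $\lceil2k/\delta\rceil$ leaves at each copy of $v$. Add isolated vertices if necessary so that $k\le n$. The resulting graph has $W=1$.

If the formula is satisfiable, the sets given by Lemma 8 have at most $k$ copies in all. These cover weight at least $c-2\delta$.

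Suppose that it is not satisfiable, and let $|S|\le\beta k$. The new leaves in $S$ cover weight at most $\delta$. Form a random set $T_i$ in $G_i$ by including each vertex independently, with probability equal to the fraction of its copies that lie in $S$. The copies in $S$ cover exactly $\sum_i\theta_i\mathrm E[w_i(T_i)]$, and
$$\sum_i\theta_i\lambda_i\mathrm E[\mu_i(T_i)]\le\frac{\beta k}N\le\beta\sum_i\theta_i\lambda_iq_i+2\delta.$$
Lemma 8 and (12) now give
$$w(S)\le\sum_i\theta_iR_\beta(q_i)+5\delta\le s_\beta(c)+\epsilon.$$
The last assertion follows because $\inf_cs_\beta(c)/c=\alpha(\beta)$. ∎

Thus, if the UGC holds and $\mathrm{NP}\not\subseteq\mathrm{BPP}$, the guarantee of Theorem 3 is optimal among randomized polynomial-time algorithms.

## 7 Values of the optimal ratio

Table 1 lists rounded numerical values of (1). They are illustrative, and no proof depends on them.

The last row is the limit of the LP approach. On a large complete graph with $k=n/2$, the LP of [1] has value $W$, while $\beta k$ vertices cover only a fraction $1-(1-\beta/2)^2+o(1)$ of the edges.

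| $\beta$ | 1 | 1.1 | 1.2 | 1.3 | 1.4 | 1.5 |
|---|---|---|---|---|---|---|
| $\alpha(\beta)$ | 0.929 | 0.972 | 0.988 | 0.996 | 0.999 | 0.9999 |
| $1-(1-\beta/2)^2$ | 0.75 | 0.7975 | 0.84 | 0.8775 | 0.91 | 0.9375 |

Table 1: Coverage ratios with $\beta k$ vertices

Near $\beta=2$ the loss of the LP is quadratic in $2-\beta$. The optimal loss is far smaller.

**Theorem 5** *As $\gamma\to0^+$,*
$$1-\alpha(2-\gamma)=\exp\Big(-(2+o(1))\frac{\ln(1/\gamma)}{\gamma}\Big).$$
*Hence, as $\epsilon\to0^+$, the least $\beta$ with $\alpha(\beta)\ge1-\epsilon$ is*
$$2-(2+o(1))\frac{\ln\ln(1/\epsilon)}{\ln(1/\epsilon)}.$$

Proof. Let $\beta=2-\gamma$ with $\gamma$ small. Since $R_\beta(q)=1$ for $q=1/2$ and for $q\ge1/\beta$, we may ignore these values. Put $\eta=|2q-1|$ and $\rho=\rho(q)$, so that $2/(1+\rho)=1+1/\eta$. Write $r=1-\beta q=\Phi(-t)$.

For independent standard normal variables $Z,Z'$,
$$\Gamma_\rho(r)=\Pr\Big\{\sqrt{\tfrac{1+\rho}2}\,Z+\sqrt{\tfrac{1-\rho}2}\,|Z'|\le-t\Big\}.$$
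For $t\ge0$ this gives
$$\tfrac12\Phi\big(-(t+1)\sqrt{1+1/\eta}\big)\le\Gamma_\rho(r)\le e^{-t^2/(2\eta)}. \tag{13}$$

Suppose $q<1/2$. Then $c(q)=1-\eta$ and $r=(\gamma+\beta\eta)/2$. If $\eta\ge\gamma^2$, then $2(r-\sqrt\eta)=(\beta\sqrt\eta-\gamma)(\sqrt\eta-1)\le0$. As $\rho\le0$, we get $\Gamma_\rho(r)\le r^2\le\eta$. If $\eta<\gamma^2$, then $r\le\gamma$ and $t\ge1$, so (13) gives $\Gamma_\rho(r)\le\eta$. In both cases $R_\beta(q)\ge c(q)$.

So only $q>1/2$ matters. Thus $1-\alpha(\beta)$ is the supremum of $\Gamma_\rho(r)$ over $0<\eta<\gamma/\beta$, where now $r=(\gamma-\beta\eta)/2$.

Here $r\le\gamma$, so $t^2\ge(2-o(1))\ln(1/\gamma)$. The upper bound in (13) gives one direction of the theorem. For the other, take $\eta=(1-1/\ln(1/\gamma))\gamma/\beta$. Then $t^2=(2+o(1))\ln(1/\gamma)$ and $1/\eta=(2+o(1))/\gamma$, so the lower bound in (13) has the same exponent. The second assertion follows by inversion, since $\alpha$ is continuous and nondecreasing. ∎
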